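# Mixing Compositions Can Reduce the Random Coding Error Probability by a Factor of Order √n

Claude

*Autonomous unpublished manuscript*

**Abstract.** At fixed positive rates below the critical rate, the error probability of i.i.d. random codes is known up to a factor $1+o(1)$, and its prefactor has order $n^{-1/2}$ for nonsingular channels. We determine how far this can be improved, for nonsingular discrete memoryless channels whose cutoff rate is attained by an input distribution of full support. If two optimal inputs have different critical rates, the best ensemble of independent codewords has a prefactor of order $1/n$, and we find its constant. Otherwise the order remains $n^{-1/2}$, and we find the best constant when the optimal input is unique. No code does asymptotically better, provided that the channel is sufficiently noisy, all input pairs have the same lattice span, and the rate is bounded away from zero and from the critical rate. This gives an explicit channel on which every constant composition code is worse than the optimal code by a factor of order at least $\sqrt n$.

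## I. Introduction

The error probability of a random code of length $n$ and rate $R$ decays like $e^{-nE_r(R)}$. For i.i.d. code symbols the prefactor of this exponential is well understood. Dobrushin [1] treated strongly symmetric channels. Gallager [2] found the exact asymptotics below the critical rate, with a prefactor of order $n^{-1/2}$, and Altuğ and Wagner [3] showed that this order requires nonsingularity. Honda [4] settled the remaining cases, including lattice channels with randomly broken ties.

Less is known about how much better codes can gain. Above the critical rate, the order of the prefactor is optimal for symmetric channels [5]. Below it, the available converses concern the exponent. Barg and McGregor [6] proved that $E_r(R)$ is the true exponent on an interval below the critical rate for binary symmetric channels with crossover probability at least $0.046$, and Burnashev [7] enlarged the known region. We know of no earlier determination of the prefactor of optimal codes at a positive rate below the critical rate.

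On the achievability side, Elkayam and Feder [8] showed that optimizing the codeword distribution is a convex problem and studied it numerically. Using several input distributions in one code helps in joint source-channel coding [9] and under mean and variance cost constraints [10]. In ordinary channel coding one usually keeps a single composition, since this does not change the exponent.

This paper shows that the restriction can cost a power of $n$. Our starting point is that the critical rate in [4] belongs to the input distribution, so two inputs attaining the cutoff rate may have different critical rates. Codewords drawn from them are then confused at different likelihood levels, and the two groups hardly interfere. Interpolating between the inputs produces about $\sqrt n$ such groups.

We work with nonsingular channels having an optimal input of full support. For these, we prove that this mechanism is the only way to change the order with independent codewords (Theorems 1 and 2). For sufficiently noisy channels with a common lattice span, and rates away from both ends of the interval, we prove a matching converse for all codes (Theorem 3).

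The converse is the hard part. The union bound is a positive semidefinite quadratic form, but for a fixed code its diagonal terms are absent, and they are exponentially larger than the rest. We therefore replace the kernel by a positive semidefinite minorant with a small diagonal. This is the principle of linear programming bounds for energy [11], which are known to match random constructions in the Gaussian core model [12]. Here the minorant must follow the exact pairwise error probability of an asymmetric channel with vanishing relative error.

## II. Preliminary

Let $W$ be a channel with finite alphabets $\mathcal X,\mathcal Y$ and no unreachable output. A code $\mathcal C$ has $M=\lceil e^{nR}\rceil$ codewords, and $P_e(\mathcal C)$ is its average error probability under maximum likelihood decoding with uniformly broken ties. Let $P_{\rm RC}(\mu)$ be its mean when the codewords are drawn independently from a distribution $\mu$ on $\mathcal X^n$. Define
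$$P^*(n)=\min_{\mathcal C}P_e(\mathcal C),\qquad P^*_{\rm RC}(n)=\min_\mu P_{\rm RC}(\mu).$$
We write $T_{\mathbf x}$ for the type (composition) of $\mathbf x$, and $PV$ for the output distribution of a channel $V$ with input $P$. The centered normal density with variance $v$ is $\varphi_v$.

### A. Error Exponent and Critical Rates

The cutoff rate $R_0$ is given by
$$e^{-R_0}=\min_P\sum_y\Big(\sum_xP(x)\sqrt{W(y|x)}\Big)^2 .$$
Let $\Pi$ be the set of minimizers. The following is assumed throughout.

**Assumption A.** $W$ is nonsingular, that is, $0<W(y|x)<W(y|x')$ for some $x,x',y$. Moreover, some $P\in\Pi$ is positive on all of $\mathcal X$.

The second condition always holds for binary inputs. By strict convexity, $\alpha(y)=\sum_xP(x)\sqrt{W(y|x)}$ is the same for all $P\in\Pi$. Stationarity at a positive $P$ gives $\sum_y\alpha(y)\sqrt{W(y|x)}=e^{-R_0}$ for all $x$. Hence
$$Q(y)=e^{R_0}\alpha(y)^2,\qquad V(y|x)=e^{R_0}\alpha(y)\sqrt{W(y|x)}$$
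are a distribution and a channel, and $\Pi=\{P:PV=Q\}$. Let $\iota(x,y)=\log (V(y|x)/Q(y))$, extended additively to sequences. Then
$$W^n(\mathbf y|\mathbf x)=e^{-nR_0}Q^n(\mathbf y)\,e^{2\iota(\mathbf x,\mathbf y)}.\tag{1}$$

Let $d(P)=D(V\|Q|P)$, which is linear in $P$. For $P\in\Pi$ it is the critical rate of the i.i.d. ensemble $P^n$. Put
$$R_-=\min_{P\in\Pi}d(P),\qquad R_+=\max_{P\in\Pi}d(P).$$

The random coding exponent is $E_r(R)=\max_PE_r(R,P)$, where
$$E_r(R,P)=\min_U\{D(U\|W|P)+(I(P,U)-R)^+\}.$$
It satisfies $P^*(n)\le e^{-nE_r(R)+o(n)}$ [13, Ch. 10]. The critical rate $R_{\rm crit}$ of the channel is the right end of the interval on which $E_r(R)=R_0-R$. Appendix C checks that $R_{\rm crit}\le R_-$.

### B. Lattice Spans

Let $h$ be the largest positive number such that all finite values of $\log(W(y|x')/W(y|x))$ lie in $h\mathbb Z$, with $h=0$ if there is none. Put $c_h=(h/4)\coth(h/4)$ and $c_0=1$.

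The converse for all codes uses two more notions.

**Definition 1.** $W$ is *$\delta$-noisy* if $W(y|x)\le(1+\delta)W(y|x')$ for all $x,x',y$. For such a channel, the span of a pair $x\ne x'$ is the largest $h'$ such that the numbers $\log(W(y|x')/W(y|x))$, $y\in\mathcal Y$, lie in one translate of $h'\mathbb Z$. It is zero if there is no such $h'>0$. The channel has a *common span* if all pairs have the same span.

A common span is automatic for binary inputs. With at least three outputs, almost every positive channel has common span zero.

## III. Exact Asymptotics for the Best Ensemble

For a positive $P\in\Pi$ and $(X,Y)\sim P\times V$, define
$$\xi=\iota(X,Y)-\mathrm E[\iota(X,Y)|Y],\qquad v=\mathrm E[\xi^2]>0,\qquad m(x)=\mathrm E[\xi|X=x].$$
In the notation of [4], $Z'(1/2)=-2\xi$ and $\mu_2=\sigma_{11}=4v$. The bound to be improved then reads as follows.

**Proposition 1** ([4, Theorem 1]). For $0<R<R_{\rm crit}$,
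$$P_{\rm RC}(P^n)=\frac{c_h+o(1)}{2\sqrt{\pi nv}}\,e^{-nE_r(R)}.$$

First suppose that $\Pi=\{P\}$. The operator $(\mathsf Ka)(x)=\mathrm E[\mathrm E[a(X)|Y]\,|X=x]$ on $L^2(P)$ is then positive definite. Indeed, $\mathrm E[a(X)|Y]=0$ would give $P(1+ta)\in\Pi$ for small $t$. Put
$$a=\mathsf K^{-1}m,\qquad\gamma=\mathrm E[a(X)m(X)],\qquad\beta=1+\gamma/v.$$

**Theorem 1.** Let Assumption A hold, $R_-=R_+$ and $0<R<R_{\rm crit}$. Then $P^*_{\rm RC}(n)=\Theta(n^{-1/2})e^{-nE_r(R)}$. If $\Pi=\{P\}$, then
$$P^*_{\rm RC}(n)=\frac{2\sqrt\beta}{1+\beta}\cdot\frac{c_h+o(1)}{2\sqrt{\pi nv}}\,e^{-nE_r(R)}.\tag{2}$$

For a unique optimal input, the i.i.d. ensemble is thus asymptotically the best one exactly when $m\equiv0$. This condition means that
$$\sum_{x',y}P(x')\sqrt{W(y|x)W(y|x')}\,\log\frac{W(y|x)}{W(y|x')}=0\quad\text{for all }x.$$
For the Z-channel with $W(0|0)=1$ and $W(0|1)=p$, direct calculation gives $\beta=(1+\sqrt p)/(1-\sqrt p)$. The first factor in (2) is then $\sqrt{1-p}$.

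When $R_-<R_+$, the order itself changes.

**Theorem 2.** Let Assumption A hold, $R_-<R_+$ and $0<R<R_{\rm crit}$. Then
$$P^*_{\rm RC}(n)=\frac{c_h+o(1)}{n\,(R_+-R_-)}\,e^{-nE_r(R)}.\tag{3}$$

To approach (2) or (3), each codeword first draws its own input distribution and then draws its symbols i.i.d. from it. For (2) this distribution is a Gaussian perturbation of $P$ of size $n^{-1/2}$. For (3) it is uniform on a segment of $\Pi$.

## IV. Exact Asymptotics for the Best Code

The next theorem removes the restriction to independent codewords.

**Theorem 3.** For every $\epsilon\in(0,1/2)$ there is $\delta>0$ with the following property. Let $W$ satisfy Assumption A, be $\delta$-noisy and have a common span. If $\epsilon R_{\rm crit}\le R\le(1-\epsilon)R_{\rm crit}$, then
$$P^*(n)=(1+o(1))P^*_{\rm RC}(n).$$
Moreover, uniformly in $k$, every code whose codewords have at most $k$ different types satisfies
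$$P_e(\mathcal C)=\Omega\Big(\frac1{k\sqrt n}\Big)e^{-nE_r(R)}.$$

The channel is fixed as $n\to\infty$, and $\delta$ does not depend on the alphabets. Under these hypotheses, (2) and (3) describe optimal codes. In particular, (2) does so for every sufficiently noisy binary-input channel with distinct rows. When $R_-<R_+$, a code needs $\Omega(\sqrt n)$ types to come within a constant factor of the optimum.

Some lower limit on $R$ is necessary, because expurgation improves the exponent near rate zero. We do not know whether the conditions on noise and span can be dropped near $R_{\rm crit}$.

## V. A Channel with Optimal Prefactor 1/n

Let $\mathcal X=\{+,-\}\times\mathbb Z_3$, $\mathcal Y=\mathbb Z_3$ and $(w_0,w_1,w_2)=(3,-1,-2)$. For $0<t<1/3$ define
$$W_t(y|\pm,j)=\frac{(1\pm t\,w_{y-j})^2}{3+14t^2}.$$
The sender chooses a ternary symbol and one of two additive noises. Each choice of sign alone gives a strongly symmetric channel.

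**Corollary 1.** Fix $\epsilon\in(0,1/2)$ and a sufficiently small transcendental $t>0$. For $W_t$ and $\epsilon R_{\rm crit}\le R\le(1-\epsilon)R_{\rm crit}$,
$$P^*(n)=\frac{1+o(1)}{n\Delta}\,e^{-nE_r(R)},\qquad\Delta=\frac23\sum_{k\ge3\text{ odd}}\frac{3^k-2^k-1}{k(k-1)}\,t^k>0 .$$
Every constant composition code has error probability $\Omega(\sqrt n)\,P^*(n)$.

*Proof.* The uniform input makes $\alpha$ constant and satisfies the stationarity condition, so it is optimal. Thus $Q$ is uniform and $V(y|\pm,j)=(1\pm tw_{y-j})/3$. The divergence $D(V(\cdot|x)\|Q)$ depends only on the sign of $x$, and the uniform distribution on either sign belongs to $\Pi$. Expanding $(1+u)\log(1+u)$ gives $R_+-R_-=\Delta$.

The channel is $O(t)$-noisy. Suppose that two distinct rows $(1+tu_y)/3$ and $(1+tu'_y)/3$ of $V$ give a nonzero span. Then
$$\prod_y(1+tu_y)^{k_y}=\prod_y(1+tu'_y)^{k_y}$$
for some nonzero integer vector $(k_y)$ with sum zero. Since $t$ is transcendental, this is an identity of rational functions. For opposite signs the six factors are distinct, so all $k_y$ vanish. For equal signs $k_y$ must be constant, and again it vanishes. Hence all spans are zero, $h=0$, and Theorems 2 and 3 apply. ∎

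## VI. Proof Outline

All three theorems reduce to one quadratic form. By (1), the normalized pairwise error probability is
$$b(\mathbf x,\mathbf x')=\frac{e^{nR_0}}2\sum_{\mathbf y}\min\{W^n(\mathbf y|\mathbf x),W^n(\mathbf y|\mathbf x')\}=\frac12\mathrm E_Q\big[e^{\iota+\iota'-|\iota-\iota'|}\big],\tag{4}$$
where $\iota=\iota(\mathbf x,\mathbf Y)$, $\iota'=\iota(\mathbf x',\mathbf Y)$ and $\mathbf Y\sim Q^n$. Let
$$B(\mu,\mu')=\sum_{\mathbf x,\mathbf x'}\mu(\mathbf x)\mu'(\mathbf x')b(\mathbf x,\mathbf x'),\qquad B(\mu)=B(\mu,\mu),\qquad B_n=\min_\mu B(\mu).$$
Then $B(\mu,\mu')=\langle p_\mu,p_{\mu'}\rangle$ in $L^2(Q^n\times ds)$, where
$$p_\mu(\mathbf y,s)=e^s\,\mu\{\mathbf x:\iota(\mathbf x,\mathbf y)>s\}.$$
This function is the probability density of $(\mathbf Y,\iota(\mathbf X,\mathbf Y)-\mathcal E)$, where $(\mathbf X,\mathbf Y)\sim\mu\times V^n$ and $\mathcal E$ is an independent standard exponential variable.

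Minimizing $B$ therefore means spreading out this density. An i.i.d. ensemble spreads $s$ over a length of order $\sqrt n$, whereas a mixture can cover the length $n(R_+-R_-)$.

**Proposition 2.**

(a) If $R_-=R_+$, then $B_n=\Theta(n^{-1/2})$. If $\Pi=\{P\}$, then $\sqrt nB_n\to c_hJ$, where $J=\sqrt{v+\gamma}/(\sqrt\pi(2v+\gamma))$.

(b) If $R_-<R_+$, then $nB_n\to c_h/(R_+-R_-)$.

(c) If $\mu$ is supported on at most $k$ types, then $B(\mu)=\Omega(1/(k\sqrt n))$.

**Proposition 3.** For $0<R<R_{\rm crit}$ we have $P^*_{\rm RC}(n)=(1+o(1))Me^{-nR_0}B_n$.

**Proposition 4.** Under the hypotheses of Theorem 3, every code with $P_e(\mathcal C)\le Me^{-nR_0}$ satisfies
$$P_e(\mathcal C)\ge(1-o(1))Me^{-nR_0}B(\mu)$$
for some $\mu$ supported on types that occur in $\mathcal C$. The term $o(1)$ is uniform over codes.

Propositions 2 and 3 give Theorems 1 and 2. Adding Proposition 4 and $P^*(n)\le P^*_{\rm RC}(n)$ gives Theorem 3. The propositions are proved in Appendices B, C and E.

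## Appendix A. Local Limit and Localization Lemmas

**Lemma 1.** Let $\mathcal S_1,\dots,\mathcal S_k\subset\mathbb R$ be fixed finite sets, not all singletons. Let $\Lambda$ be the discrete group of those $\tau$ for which $s\mapsto e^{\mathrm i\tau s}$ is constant on each set. Let $S$ be a sum of $n$ independent variables, each having one of the sets as its support. Suppose that every set occurs $\Omega(n)$ times and that all atoms have probability $\Omega(1)$. Then the following hold uniformly.

(a) For fixed $\tau_0>0$, $\displaystyle\int_{\operatorname{dist}(\tau,\Lambda)\ge\tau_0}\frac{|\mathrm Ee^{\mathrm i\tau S}|}{1+\tau^2}\,d\tau=o(n^{-1/2})$.

(b) If every set contains $0$, then $\frac12\mathrm Ee^{-|S|}=\varphi_{\operatorname{Var}S}(\mathrm ES)\sum_{\lambda\in\Lambda}(1+\lambda^2)^{-1}+o(n^{-1/2})$.

(c) $\mathrm Ee^{-|S|}=O(n^{-1/2})\,e^{-\Omega((\mathrm ES)^2/n)}$.

*Proof.* (a) Let $\ell\ne0$ be a difference of two points in one set. Then $|\mathrm Ee^{\mathrm i\tau S}|\le e^{-\Omega(n)(1-\cos\ell\tau)}$, whose integral over any unit interval is $O(n^{-1/2})$. So $|\tau|>K$ contributes $O(K^{-1}n^{-1/2})$. On the remaining compact set the integrand is exponentially small. Let $K\to\infty$.

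(b) Use $\frac12e^{-|s|}=\frac1{2\pi}\int e^{\mathrm i\tau s}(1+\tau^2)^{-1}d\tau$. The characteristic function is $\Lambda$-periodic, so for small $\tau_0$ part (a) leaves
$$\frac1{2\pi}\int_{-\tau_0}^{\tau_0}\mathrm Ee^{\mathrm i\tau S}\sum_{\lambda\in\Lambda}\frac{d\tau}{1+(\tau+\lambda)^2}.$$
Rescale $\tau$ by $\sqrt n$, expand the logarithm of the characteristic function to second order, and use dominated convergence.

(c) Split $S$ into two independent parts, each with $\Omega(n)$ nondegenerate terms. By the Berry–Esseen bound, each part falls in any unit interval with probability $O(n^{-1/2})$. If $S\in[j,j+1]$, one part deviates from its mean by at least $(|j-\mathrm ES|-1)/2$. Conditioning on that part and using Hoeffding's inequality gives
$$\Pr[j\le S\le j+1]=O(n^{-1/2})e^{-\Omega((j-\mathrm ES)^2/n)}.$$
Sum against $e^{-|j|}$ and use $\mathrm ES=O(n)$. ∎

**Lemma 2.** Let $\ell_n=\sqrt n$ if $R_-=R_+$ or if $\mu$ is supported on one type, and let $\ell_n=n$ otherwise. There is a finite function $\eta(K)$, depending only on $W$ and vanishing as $K\to\infty$, such that
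$$\mu\{\mathbf x:\sqrt n\,\|T_{\mathbf x}V-Q\|\ge K\}\le\eta(K)\sqrt{\ell_nB(\mu)}\qquad(K\ge0).$$

*Proof.* For $z\in\mathbb Z^{\mathcal Y}$ let $\mathcal A_z=\{\mathbf x:\sqrt n(T_{\mathbf x}V-Q)\in z+[0,1)^{\mathcal Y}\}$.

If $R_-=R_+$, then $d$ vanishes on every signed vector annihilated by $V$, because a small multiple of such a vector can be added to a positive element of $\Pi$. So $d(T)$ is then a linear function of $TV$. In every case, the values $nd(T_{\mathbf x})$ on $\mathcal A_z\cap\operatorname{supp}\mu$ lie in an interval of length $O(\ell_n)$.

Given $\mathbf X=\mathbf x\in\mathcal A_z$, Chebyshev's inequality gives a constant $K_0$ such that
$$\|\sqrt n(T_{\mathbf Y}-Q)-z\|\le K_0,\qquad|\iota(\mathbf x,\mathbf Y)-\mathcal E-nd(T_{\mathbf x})|\le K_0\sqrt n$$
with probability at least $1/2$. Thus $p_\mu$ has integral at least $\mu(\mathcal A_z)/2$ over a set whose $Q^n\times ds$ measure is $O(\ell_n)e^{-\Omega(\|z\|^2)}$, by Hoeffding's inequality. The Cauchy–Schwarz inequality gives
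$$\mu(\mathcal A_z)=O\big(\sqrt{\ell_nB(\mu)}\big)e^{-\Omega(\|z\|^2)}.$$
Summing over $z$ completes the proof. ∎

## Appendix B. Proof of Proposition 2

Lemma 2 with $K=0$ gives $B(\mu)=\Omega(1/\ell_n)$. Part (c) follows by decomposing $\mu$ into types and discarding the nonnegative cross terms.

For product distributions, (4) gives
$$B\Big(\prod_iP_i,\prod_iP_i'\Big)=\frac12\mathrm E[e^{-|S|}]\prod_i\chi_i,\qquad\chi_i=\sum_y\frac{(P_iV)(y)\,(P_i'V)(y)}{Q(y)}.\tag{5}$$
Here $S=\sum_i(\iota(X_i,Y_i)-\iota(X_i',Y_i))$, and the triples $(X_i,X_i',Y_i)$ are independent with laws
$$P_i(x)P_i'(x')V(y|x)V(y|x')/(\chi_iQ(y)).$$
In each use below, Lemma 1(b) applies with $\Lambda=(4\pi/h)\mathbb Z$, or $\Lambda=\{0\}$ if $h=0$. The sum over $\Lambda$ equals $c_h$. In particular, $B(P^n)=O(n^{-1/2})$ for positive $P\in\Pi$, which proves the first claim of (a).

*Upper bound in (b).* Take positive $P_0,P_1\in\Pi$ with $\Delta'=d(P_1)-d(P_0)$ arbitrarily close to $R_+-R_-$. Let $P_t=(1-t)P_0+tP_1$ and $\mu=\int_0^1P_t^n\,dt$. For the pair $(P_t^n,P_{t'}^n)$ we have $\chi_i=1$ and $\mathrm ES=n(t-t')\Delta'$. Substitute $t'=t+w/\sqrt n$. By Lemma 1(b), with Lemma 1(c) providing domination,
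$$nB(\mu)\to c_h\int_0^1\!\!\int_{\mathbb R}\varphi_{v_t}(w\Delta')\,dw\,dt=\frac{c_h}{\Delta'},$$
where $v_t$ is the variance of one summand at $t'=t$.

*Lower bound in (b).* Let $\mu$ be a minimizer. Since $nB(\mu)=O(1)$, Lemma 2 shows that $T_{\mathbf X}$ approaches $\Pi$ in probability. For any $\epsilon'>0$, the variable $\iota(\mathbf X,\mathbf Y)-\mathcal E$ therefore lies in $\mathcal I=[n(R_--\epsilon'),n(R_++\epsilon')]$ with probability $1-o(1)$.

If $h=0$, Cauchy–Schwarz gives $B(\mu)\ge(1-o(1))/|\mathcal I|$. If $h>0$, use the test function
$$\omega(\mathbf y,s)=\mathbf 1[s\in\mathcal I]\exp\{-((\iota(\mathbf x,\mathbf y)-s)\bmod h/2)\},$$
which is the same for all $\mathbf x$ with $W^n(\mathbf y|\mathbf x)>0$. We have
$$\langle p_\mu,\omega\rangle\to\mathrm Ee^{-(\mathcal E\bmod h/2)}=\frac{1+e^{-h/2}}2,\qquad\|\omega\|^2=|\mathcal I|\,\frac{1-e^{-h}}h+O(1).$$
Hence $B(\mu)\ge(c_h-o(1))/|\mathcal I|$. Let $\epsilon'\downarrow0$.

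*Upper bound in (a) for $\Pi=\{P\}$.* Since $\mathrm E[a(X)]=\mathrm E[m(X)]=0$, the function $P_t=P(1+ta/\sqrt n)$ is a distribution for bounded $t$ and large $n$. Define the subprobability measure
$$\mu_{t_0}=\int_{-t_0}^{t_0}P_t^n\,\varphi_{v_0}(t)\,dt,\qquad v_0=\frac1{2(v+\gamma)}.$$
Let $X,X'$ be conditionally i.i.d. given $Y$ under $P\times V$. Then
$$\mathrm E[a(X)a(X')]=\mathrm E[a(X)\xi]=\gamma,\qquad\mathrm E[a(X')\xi]=0.\tag{6}$$
For the pair $(P_t^n,P_{t'}^n)$ it follows that
$$\chi_i=1+\gamma tt'/n,\qquad\mathrm ES=\sqrt n\,\gamma(t-t')+O(1),\qquad\operatorname{Var}S=(2v+o(1))n.$$
By (5) and a Gaussian integration,
$$\lim_{n\to\infty}\sqrt nB(\mu_{t_0})\le c_h\iint_{\mathbb R^2}e^{\gamma tt'}\varphi_{2v}(\gamma(t-t'))\varphi_{v_0}(t)\varphi_{v_0}(t')\,dt\,dt'=c_hJ.\tag{7}$$
Normalize $\mu_{t_0}$ and let $t_0\to\infty$.

*Lower bound in (a) for $\Pi=\{P\}$.* Let $\|T_{\mathbf x}-P\|\le K/\sqrt n$. Put $w=n^{-1/2}\sum_im(x_i)$, which is bounded, and $\zeta=\mathrm E[m(X)^2]\le v$. Apply (5) to the point mass $\delta_{\mathbf x}$ and $P_t^n$. From $\mathsf Ka=m$ and (6),
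$$\chi_i=1+\frac{t\,m(x_i)}{\sqrt n},\qquad\frac{\mathrm ES}{\sqrt n}=w-(\gamma+\zeta)t+o(1),\qquad\frac{\operatorname{Var}S}n=2v-\zeta+o(1).$$
Therefore
$$\begin{aligned}\sqrt nB(\delta_{\mathbf x},\mu_{t_0})&=c_h\int_{-t_0}^{t_0}e^{tw-\zeta t^2/2}\varphi_{2v-\zeta}(w-(\gamma+\zeta)t)\,\varphi_{v_0}(t)\,dt+o(1)\\&=\frac{c_h}{\sqrt{2\pi v_0}}\int_{-t_0}^{t_0}\varphi_{2v-\zeta}(w-(2v+\gamma)t)\,dt+o(1),\end{aligned}$$
where the second line completes the square. As $t_0\to\infty$, the main term tends to $c_hJ$ uniformly for bounded $w$.

Let $\mu$ be a minimizer. The map $T\mapsto TV$ is injective, so by Lemma 2 such sequences $\mathbf x$ carry almost all of $\mu$ when $K$ is large. Since $b\ge0$, for any $\epsilon'>0$ we can choose $t_0$ with
$$\liminf_{n\to\infty}\sqrt nB(\mu,\mu_{t_0})\ge c_hJ-\epsilon'.$$
Now use $B(\mu)\ge B(\mu,\mu_{t_0})^2/B(\mu_{t_0})$ and (7). ∎

## Appendix C. Proof of Proposition 3

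We first record two facts about the exponent. The identity $WQ=e^{-R_0}V^2$ gives
$$D(U\|W|P)+I(P,U)=R_0+2D(U\|V|P)-D(PU\|Q).\tag{8}$$
The function $E_r(R,P)+R=\min_U\{D(U\|W|P)+\max(I(P,U),R)\}$ is convex and nondecreasing in $R$.

For $P\in\Pi$, data processing shows that (8) is at least $R_0+D(U\|V|P)$. So $E_r(R,P)+R>R_0$ when $R>I(P,V)=d(P)$, which proves $R_{\rm crit}\le R_-$.

For any $P$, taking $U=V$ gives $E_r(0,P)\le R_0-D(PV\|Q)$. Convexity then yields
$$E_r(R,P)\le R_0-R-(1-R/R_{\rm crit})D(PV\|Q)\qquad(0<R<R_{\rm crit}).\tag{9}$$

The probability of correct decoding is $M^{-1}\sum_{\mathbf y}\max_jW^n(\mathbf y|\mathbf x_j)$. Let $\psi(F)=MF-1+(1-F)^M$. Integrating the tail of the maximum gives
$$\begin{aligned}P_{\rm RC}(\mu)&=\frac1M\sum_{\mathbf y}\int_0^\infty\psi\big(\mu\{\mathbf x:W^n(\mathbf y|\mathbf x)>t\}\big)\,dt\\&=\frac{e^{-nR_0}}M\,\mathrm E_Q\int_{\mathbb R}\psi\big(e^{-s}p_\mu(\mathbf Y,s)\big)\,2e^{2s}ds.\end{aligned}\tag{10}$$
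The function $\psi$ is increasing and convex, with $\psi''(F)=M(M-1)(1-F)^{M-2}$. Hence
$$\binom M2F^2(1-MF)\le\psi(F)\le\binom M2F^2,\qquad\psi(F)\ge\tfrac1{16}\min\{MF,(MF)^2\}.\tag{11}$$
The upper bound gives $P^*_{\rm RC}(n)\le Me^{-nR_0}B_n$.

For the converse, convexity lets us take a minimizer $\mu$ of (10) that is invariant under permutations of the coordinates. Delete all types of mass below $(n+1)^{-|\mathcal X|-1}$. The remaining measure $\mu'$ has mass $1-o(1)$.

Let $T$ be a remaining type and $U$ a conditional type. There are $e^{nH(TU)-o(n)}$ outputs of type $TU$. For each of them, the inputs of joint type $T\times U$ have $\mu$-mass at least $e^{-nI(T,U)-o(n)}$ and likelihood $e^{-n(D(U\|W|T)+H(U|T))}$. Insert this in (10), use (11), and optimize over $U$. The result is
$$P_{\rm RC}(\mu)\ge e^{-nE_r(R,T)-o(n)}.$$
Comparing with the upper bound and (9), we find that $D(TV\|Q)\to0$ uniformly over the remaining types. Consequently $d(T)\ge R_--o(1)$ and
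$$p_{\mu'}(\mathbf y,s)\le\sum_{\mathbf x}\mu'(\mathbf x)e^{\iota(\mathbf x,\mathbf y)}\le(n+1)^{|\mathcal X|}\max_T\prod_i\frac{(TV)(y_i)}{Q(y_i)}\le e^{o(n)}.$$

Fix $R'\in(R,R_-)$. The region $s<nR'$ has exponentially small probability under $p_{\mu'}$, so it contributes $e^{-\Omega(n)}$ to $\|p_{\mu'}\|^2$. On $s\ge nR'$ we have $Me^{-s}p_{\mu'}=o(1)$. Thus (10) and (11) give
$$P_{\rm RC}(\mu)\ge(1-o(1))Me^{-nR_0}\big(B(\mu')-e^{-\Omega(n)}\big).$$
Finally, $B(\mu')\ge(1-o(1))B_n$ and $B_n=\Omega(1/n)$. ∎

## Appendix D. A Positive Semidefinite Minorant

In this appendix and the next, $W$ is $\delta$-noisy and has a common span. The constants in $O(\delta)$, $O(\kappa)$ and $O(\eta)$ are absolute. The channel is fixed before $n\to\infty$.

Let $u_x(y)=e^{\iota(x,y)}-1=\sqrt{W(y|x)}/\alpha(y)-1$. Then
$$|u_x|\le\delta,\qquad\mathrm E_Q[u_x]=0,\qquad\mathrm E_Q[u_x^2]=e^{R_0}-1=:\theta^2\le\delta^2.$$
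Define
$$G(x,x')=\mathrm E_Q[u_xu_{x'}],\qquad N=n\theta^2,\qquad r(\mathbf x,\mathbf x')=\frac1N\sum_iG(x_i,x_i')\in[-1,1].$$
Taylor expansion in the $u_x$ gives, for complex $t_1,t_2,t_3$ of modulus at most $3$,
$$\log\mathrm E_Q\,e^{\sum_jt_j\iota(x_j,Y)}=\frac{\theta^2}2\sum_jt_j(t_j-1)+\sum_{j<k}t_jt_kG(x_j,x_k)+O(\delta\theta^2).\tag{12}$$

The goal of this appendix is the following lemma.

**Lemma 3.** Let $\kappa>0$ be sufficiently small, and let $\delta$ be sufficiently small in terms of $\kappa$. There is a real positive semidefinite kernel $\tilde b$ on $\mathcal X^n$, invariant under simultaneous permutations of the coordinates, such that uniformly for large $n$:

(a) $|\tilde b|\le e^{O(\kappa\log(1/\kappa))N}$;

(b) $\tilde b=(1+o(1))b+O(e^{-\kappa N})$ whenever $|r|\le\kappa$;

(c) $\tilde b\le(1+o(1))b$ whenever $|r|>\kappa$ and $r\le1/2$.

We need two tools. The first is a uniform version of the saddlepoint method.

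**Lemma 4.** Let $F$ be analytic and zero-free on $|\sigma|<1/2$, and positive for real $\sigma$. Suppose that on this disc
$$\big|N^{-1}\log|F(\sigma)|-\Phi_0-q\operatorname{Re}(\sigma^2)\big|\le\eta,$$
where $\Phi_0\in\mathbb R$, $q\in[1/2,2]$ and $\eta$ is below an absolute constant. Then there is a real $\sigma_*=O(\eta)$ such that, uniformly as $N\to\infty$,
$$\int_{-1/8}^{1/8}F(\mathrm i\tau)\,d\tau=(1+o(1))\int_{-1/8}^{1/8}F(\sigma_*+\mathrm i\tau)\,d\tau=\Theta(N^{-1/2})F(\sigma_*)>0.$$

*Proof.* Let $\Phi=N^{-1}\log F$, real on the real axis. By the Borel–Carathéodory and Cauchy inequalities, $\Phi-\Phi_0-q\sigma^2$ and its first three derivatives are $O(\eta)$ on $|\sigma|\le1/4$. So $\Phi'$ has a real zero $\sigma_*=O(\eta)$, and $\Phi''(\sigma_*)\in[1/2,5]$. For $|\tau|\le1/8$,
$$\Phi(\sigma_*+\mathrm i\tau)=\Phi(\sigma_*)-\Phi''(\sigma_*)\tau^2/2+O(\eta|\tau|^3).$$
The second integral is therefore $(1+o(1))F(\sigma_*)\sqrt{2\pi/(N\Phi''(\sigma_*))}$. On the horizontal segments joining the two contours, $\operatorname{Re}\Phi\le\Phi(\sigma_*)-1/128+O(\eta)$, so these segments are negligible. Both integrals are real by conjugation symmetry. ∎

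The second tool controls the elementary symmetric polynomials $\mathsf s_j$.

**Lemma 5.** Let $g_1,\dots,g_n\in\mathbb C$ satisfy $|g_i|\le\bar g$, and let $s=\sum_ig_i$. If $|s|^2\ge10nL\bar g^2>0$, then $L!\,\mathsf s_L(g)=\prod_{j=1}^L\rho_j$ with $|\rho_j-s|\le|s|/2$. If the $g_i$ are real, so are the $\rho_j$.

*Proof.* Since $|s|\le n\bar g$, we have $L\le n/10$ and $L\bar g\le|s|/10$. For $I\subset\{1,\dots,n\}$ with $|I|\ge n-L+j$, put $\rho_j(I)=j\,\mathsf s_j(g_I)/\mathsf s_{j-1}(g_I)$. We show by induction on $j$ that this is well defined and within $|s|/2$ of $s$.

For $j=1$ the distance is at most $L\bar g$. For the inductive step, use
$$j\,\mathsf s_j(g_I)=\sum_{i\in I}g_i\,\mathsf s_{j-1}(g_{I\setminus i}),\qquad\mathsf s_{j-1}(g_I)=\mathsf s_{j-1}(g_{I\setminus i})+g_i\,\mathsf s_{j-2}(g_{I\setminus i}).$$
These give
$$\rho_j(I)=\sum_{i\in I}\frac{g_i}{1+(j-1)g_i/\rho_{j-1}(I\setminus i)}.$$
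Each denominator is within $2L\bar g/|s|\le1/5$ of $1$. Hence $|\rho_j(I)-s|\le L\bar g+4nL\bar g^2/|s|\le|s|/2$. Now take $I=\{1,\dots,n\}$. ∎

*Proof of Lemma 3.* **Removal of high frequencies.** Let $k_\sigma=\mathrm E_Q\,e^{(1+\sigma)\iota+(1-\sigma)\iota'}$. Laplace inversion in (4) gives, for any $\sigma_0\in(-1,1)$,
$$b=\frac1{2\pi}\int_{\mathbb R}\frac{k_{\sigma_0+\mathrm i\tau}}{1-(\sigma_0+\mathrm i\tau)^2}\,d\tau.\tag{13}$$
Let $h'\le2\delta$ be the common span. Put $\Gamma=(4\pi/h')\mathbb Z$, or $\Gamma=\{0\}$ if $h'=0$. For $\lambda\in\Gamma$, the factor $e^{\mathrm i\lambda(\iota-\iota')}$ does not depend on the output. It equals $\omega_\lambda(\mathbf x)\overline{\omega_\lambda(\mathbf x')}$, where $\omega_\lambda(\mathbf x)=e^{\mathrm i\lambda\iota(\mathbf x,\mathbf y_0)}$ for a fixed constant sequence $\mathbf y_0$. Define
$$f_\sigma=\sum_{\lambda\in\Gamma}\frac{\omega_\lambda(\mathbf x)\overline{\omega_\lambda(\mathbf x')}}{1-(\sigma+\mathrm i\lambda)^2},\qquad b^\circ=\frac1{2\pi}\int_{-1/8}^{1/8}k_{\mathrm i\tau}f_{\mathrm i\tau}\,d\tau.$$
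On $|\sigma|\le1/2$ we have $f_\sigma=(1-\sigma^2)^{-1}+O(\delta^2)$. It is positive for real $\sigma$, and it is a positive semidefinite kernel for imaginary $\sigma$.

Suppose that $r\le1/2$. By (12), $N^{-1}\log k_\sigma=r+(1-r)\sigma^2+O(\delta)$, so Lemma 4 applies to $F(\sigma)=k_\sigma f_\sigma$. Take $\sigma_0=\sigma_*$ in (13). The frequencies within $1/8$ of $\Gamma$ contribute $(1+o(1))b^\circ=\Theta(N^{-1/2})k_{\sigma_*}$.

The ratio $k_{\sigma_*+\mathrm i\tau}/k_{\sigma_*}$ is the characteristic function of a sum of independent variables. Since $r\le1/2$, the two sequences differ in at least $n/4$ positions, so some pair $x\ne x'$ occurs $\Omega(n)$ times. Lemma 1(a), applied to those positions, bounds the other frequencies by $o(n^{-1/2})k_{\sigma_*}$. Thus
$$b^\circ=(1+o(1))b\qquad(r\le1/2).\tag{14}$$

**Construction.** Let $A_\sigma(\mathbf x)=\mathrm E_Q\,e^{(1+\sigma)\iota(\mathbf x,\mathbf Y)}$, with the same notation for single letters. Then
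$$k_\sigma=A_\sigma(\mathbf x)A_{-\sigma}(\mathbf x')\prod_i(1+g_i),$$
where
$$g_i=\mathrm E_Q\Big[\Big(\frac{e^{(1+\sigma)\iota(x_i,Y)}}{A_\sigma(x_i)}-1\Big)\Big(\frac{e^{(1-\sigma)\iota(x_i',Y)}}{A_{-\sigma}(x_i')}-1\Big)\Big]=(1-\sigma^2)G(x_i,x_i')+O(\delta\theta^2).$$
In particular, $|g_i|\le3\theta^2/2$ on $|\sigma|\le1/2$. With the even integer $L=2\lceil2\kappa N\rceil$, set
$$\tilde b=\frac1{2\pi}\int_{-1/8}^{1/8}\Big[A_\sigma(\mathbf x)A_{-\sigma}(\mathbf x')f_\sigma\sum_{j<L}\mathsf s_j(g)\Big]_{\sigma=\mathrm i\tau}d\tau.$$
For imaginary $\sigma$, each $g_i$ is a Gram kernel and $A_{-\sigma}=\overline{A_\sigma}$. The Schur product theorem shows that $\tilde b$ is positive semidefinite. It is real by the symmetry $\tau\mapsto-\tau$, and it is invariant under permutations.

**Part (a).** We have $|A_{\mathrm i\tau}|\le1$, $|f_{\mathrm i\tau}|\le2$ and
$$\sum_{j<L}|\mathsf s_j(g)|\le\sum_{j\le L}\frac{(2N)^j}{j!}\le\Big(\frac{2eN}L\Big)^L.$$

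**Part (b).** Let $|r|\le\kappa$, $|\tau|\le1/8$ and $|z|=e$. Then
$$\Big|\prod_i(1+zg_i)\Big|\le\exp\Big(e\Big|\sum_ig_i\Big|+\frac{e^2}2\sum_i|g_i|^2\Big)\le e^{3\kappa N}.$$
Cauchy's inequality gives $|\mathsf s_j(g)|\le e^{3\kappa N-j}$. Hence $|b^\circ-\tilde b|=O(e^{-\kappa N})$, and (14) applies.

**Part (c).** By (14), it suffices to show that $b^\circ>\tilde b$. Apply Taylor's formula with integral remainder to $z\mapsto\prod_i(1+zg_i)$. With $\hat g_i=g_i/(1+zg_i)$, it gives
$$b^\circ-\tilde b=\frac L{2\pi}\int_0^1(1-z)^{L-1}\int_{-1/8}^{1/8}F_z(\mathrm i\tau)\,d\tau\,dz,$$
where
$$F_z(\sigma)=A_\sigma(\mathbf x)A_{-\sigma}(\mathbf x')f_\sigma\,\mathsf s_L(\hat g)\prod_i(1+zg_i).$$

On $|\sigma|\le1/2$ we have $|\hat g_i|\le2\theta^2$. The sum $s=\sum_i\hat g_i=N((1-\sigma^2)r+O(\delta))$ satisfies $N|r|/2\le|s|\le3N|r|/2$. Lemma 5 applies because
$$10nL(2\theta^2)^2\le200\kappa\delta^2N^2\le\kappa^2N^2/4.$$
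Thus $\mathsf s_L(\hat g)$ has no zero in the disc, and
$$\log|\mathsf s_L(\hat g)|=\log\frac{(N|r|)^L}{L!}+O(\kappa)N.$$
It is positive for real $\sigma$, since $L$ is even. Together with (12), this gives
$$N^{-1}\log|F_z(\sigma)|=\Phi_0+(1-zr)\operatorname{Re}(\sigma^2)+O(\kappa),$$
with $\Phi_0$ independent of $\sigma$ and $1-zr\in[1/2,2]$. By Lemma 4 the inner integral is positive for every $z\in[0,1]$. ∎

## Appendix E. Proof of Proposition 4

Put $\varepsilon=\epsilon/8$. We prove the proposition for
$$\varepsilon\theta^2\le R\le(1/2-3\varepsilon)\theta^2,\tag{15}$$
and check at the end that this range suffices. Choose $\kappa$, depending on $\varepsilon$, so that Lemma 3(a) gives $|\tilde b|\le\sqrt M$. Then choose $\delta$ small in terms of $\varepsilon$ and $\kappa$.

Break ties by a random ordering of the messages. For a sent codeword $c$, let $\mathcal A_{c'}$ be the event that $c'$ is preferred to $c$. Write $\iota_c=\iota(c,\mathbf Y)$, and let $\mathsf P_c$ be $e^{nR_0}$ times the probability given $c$. By (1) and (4),
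$$\mathsf P_c[\mathcal A]=\mathrm E_Q[e^{2\iota_c}\mathbf 1_{\mathcal A}],\qquad\mathsf P_c[\mathcal A_{c'}]+\mathsf P_{c'}[\mathcal A_c]=2b(c,c').$$

**Step 1: expurgation.** Let $\mathcal C_1$ consist of the codewords with $\mathsf P_c[\text{error}]\le nM$. Markov's inequality gives $|\mathcal C_1|\ge(1-1/n)M$. The bound $nM$ remains valid in every subcode of $\mathcal C_1$.

All pairs in $\mathcal C_1$ have $r<3/4$. Otherwise, $\sum\min(p,p')\ge\frac12(\sum\sqrt{pp'})^2$ and (12) would give
$$2b(c,c')\ge\tfrac12e^{N(2r-1-O(\delta))}>2nM.$$

**Step 2: pairs and triples.** Let $r=r(c,c')<3/4$. Tilt $Q^n$ by $e^{\iota_c+(1+t)\iota_{c'}}$. By (12) and Cauchy's inequality for derivatives, the tilted means of $\iota_c/N$ and $\iota_{c'}/N$ are
$$1/2+(1+t)r+O(\delta)\qquad\text{and}\qquad1/2+t+r+O(\delta).$$
If $t$ is a large absolute multiple of $\delta$, the second exceeds the first by at least $3\delta$. Both variables are within $\delta$ of their means with tilted probability $1-o(1)$. Undoing the tilt gives
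$$\mathsf P_c[\mathcal A_{c'}]\ge e^{N(r-O(\delta))}.\tag{16}$$

Let $\mathcal A'_{c'}=\mathcal A_{c'}\cap\{\iota_c\ge N(1/2+r-\varepsilon)\}$. Since $\iota_{c'}\ge\iota_c$ on $\mathcal A_{c'}$, (12) gives
$$\mathsf P_c[\mathcal A_{c'}\setminus\mathcal A'_{c'}]\le e^{\varepsilon N(1/2+r-\varepsilon)}\,\mathrm E_Q\,e^{(1-\varepsilon)\iota_c+\iota_{c'}}=e^{N(r-\varepsilon^2/2+O(\delta))}.\tag{17}$$
Similarly,
$$\begin{aligned}\mathsf P_c[\mathcal A'_{c'}\cap\mathcal A_{c''}]&\le e^{-N(1/2+r-\varepsilon)}\,\mathrm E_Q\,e^{\iota_c+\iota_{c'}+\iota_{c''}}\\&=e^{N(r(c,c'')+r(c'',c')-1/2+\varepsilon+O(\delta))}.\end{aligned}\tag{18}$$

**Step 3: tightness of the union bound.** As in [6], we use the second Bonferroni inequality. For a subcode $\mathcal D\subset\mathcal C_1$ and $c\in\mathcal D$, define
$$\Sigma_{\mathcal D}(c)=\sum_{c'\in\mathcal D\setminus c}e^{Nr(c,c')},\qquad\Sigma_0=e^{N(1/2-2\varepsilon)}.$$
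Suppose that $\max\Sigma_{\mathcal D}\le2\Sigma_0$. Sum (17) over $c'$, and sum (18) first over $c'$ and then over $c''$. The total is at most
$$\Sigma_{\mathcal D}(c)\,e^{O(\delta)N}\big(e^{-N\varepsilon^2/2}+2e^{-N\varepsilon}\big),$$
which is negligible against the sum of (16). Bonferroni's inequality for the events $\mathcal A'_{c'}$ therefore gives
$$\mathsf P_c[\text{error in }\mathcal D]\ge(1-o(1))\sum_{c'\in\mathcal D\setminus c}\mathsf P_c[\mathcal A_{c'}]\ge\Sigma_{\mathcal D}(c)\,e^{-O(\delta)N}.\tag{19}$$
This also holds trivially when $|\mathcal D|=2$.

We claim that $\max\Sigma_{\mathcal C_1}\le\Sigma_0$. If not, take a minimal subcode $\mathcal D$ with $\max\Sigma_{\mathcal D}>\Sigma_0$. If $|\mathcal D|\ge3$, each sum $\Sigma_{\mathcal D}(c)$ splits into two sums belonging to proper subcodes, so $\max\Sigma_{\mathcal D}\le2\Sigma_0$. Thus (19) applies in either case. It gives a codeword with $\mathsf P_c[\text{error}]\ge\Sigma_0e^{-O(\delta)N}>nM$, a contradiction.

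Hence (19) holds for $\mathcal C_1$. In particular,
$$\Sigma_{\mathcal C_1}(c)\le Me^{O(\delta)N},\qquad r(c,c')\le1/2\quad\text{for distinct }c,c'\in\mathcal C_1.\tag{20}$$

**Step 4: symmetrization.** Delete from $\mathcal C_1$ every type with fewer than $M(n+1)^{-|\mathcal X|-1}$ codewords. The remaining code $\mathcal C_2$ has $(1-o(1))M$ codewords. Let $\nu$ be uniform on $\mathcal C_2$, and let $\mu$ be its average over all permutations of the coordinates.

Fix a type $T$ with $M_T$ codewords in $\mathcal C_2$. Let $\bar u_i$ be the average of $u_{c_i}$ over these codewords, so that $n^{-1}\sum_i\bar u_i=u_T:=\sum_xT(x)u_x$. With norms in $L^2(Q)$, the mean of $r$ over all $M_T^2$ ordered pairs is
$$\frac1N\sum_i\|\bar u_i\|^2\ge\frac{\|u_T\|^2}{\theta^2}.$$
By Jensen's inequality and (20), the mean over distinct pairs is at most
$$\frac1N\log\frac{Me^{O(\delta)N}}{M_T-1}=O(\delta).$$
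The diagonal contributes $1/M_T$. Therefore $\|u_T\|^2=O(\delta)\theta^2$.

For two such types, under $T^n\times T'^n$ the variable $r$ is an average of $n$ independent variables in $[-1,1]$ with mean $\langle u_T,u_{T'}\rangle/\theta^2=O(\delta)$. The uniform distribution on a type class is at most $(n+1)^{|\mathcal X|}T^n$. Hoeffding's inequality and $N\le n\delta^2$ now give
$$(\mu\times\mu)\{|r|>\kappa\}\le2(n+1)^{2|\mathcal X|}e^{-n\kappa^2/8}\le e^{-2N}.\tag{21}$$

**Step 5: comparison.** Let $\tilde B$ be the quadratic form of $\tilde b$. It is convex and invariant under permutations, so $\tilde B(\nu)\ge\tilde B(\mu)$.

The diagonal contributes $O(M^{-1/2})$ to $\tilde B(\nu)$. By (20) and Lemma 3(b),(c),
$$\tilde B(\nu)\le\frac{1+o(1)}{M^2}\sum_{c\ne c'\in\mathcal C_2}b(c,c')+e^{-\Omega(n)}.$$
Both $b$ and $|\tilde b|$ are at most $e^N$. So (21) and Lemma 3(b) give
$$\tilde B(\mu)\ge(1-o(1))B(\mu)-e^{-\Omega(n)}.$$
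Since $B(\mu)=\Omega(1/n)$, these bounds and (19) yield
$$P_e(\mathcal C)\ge(1-o(1))\frac{e^{-nR_0}}M\sum_{c\ne c'\in\mathcal C_2}b(c,c')\ge(1-o(1))Me^{-nR_0}B(\mu).$$

It remains to check the range of rates. At the right end of (15), the bound just proved implies $P^*(n)\ge e^{-n(R_0-R)-o(n)}$, and hence $E_r(R)\le R_0-R$. Also, $D(V(\cdot|x)\|Q)=\mathrm E_Q[(1+u_x)\log(1+u_x)]=(1/2+O(\delta))\theta^2$ for every $x$. Therefore
$$(1/2-3\varepsilon)\theta^2\le R_{\rm crit}\le R_-=(1/2+O(\delta))\theta^2.$$
For small $\delta$, the range (15) thus contains $[\epsilon R_{\rm crit},(1-\epsilon)R_{\rm crit}]$. ∎
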